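\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hf}{\widehat{F}_Z}
\newcommand{\Gp}{G_{\mathrm{priv}}}
\newcommand{\Gq}{G_{\mathrm{pub}}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

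\title{Differentially Private Nonconvex Optimization in High Dimension:\\
A $(\sqrt d/\eps n)^{6/7}$ Lower Bound for All Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding an approximate stationary point of a smooth loss is the basic task of
nonconvex learning. Under $(\eps,\delta)$-differential privacy, with $n$ records
in dimension $d$, gradient norm $\tilde O((\sqrt d/\eps n)^{2/3})$ is achievable.
The standard lower bound, $\Omega(\sqrt d/\eps n)$, comes from convex losses. We
show that the convex rate cannot be attained without convexity. For $1$-Lipschitz,
$1$-smooth losses with initial gap at most $1$, and $\delta\le n^{-2}$, every
private algorithm has worst-case gradient norm
$\tilde\Omega(\min\{(\sqrt d/\eps n)^{6/7},\,d^{3/5}/\eps n\})$. The algorithm may
inspect every individual loss in full and use unlimited computation. The bound
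holds as soon as $d$ and $\eps n/\sqrt d$ exceed an absolute constant, so it covers
the overparameterized regime $d\ge n$. It applies to empirical, population and
bilevel objectives. The proof uses a secret random linear code that strips privacy
noise from the answer to a gradient query, and a smooth loss that runs this
procedure many times in one workspace. The optimal exponent in high dimension
therefore lies between $2/3$ and $6/7$. Its exact value remains open.
\end{abstract}

\section{Introduction}
Most models trained on sensitive data have nonconvex losses, and the usual goal is
then a point with small gradient. Given a loss $f:\R^d\times\ZZ\to\R$ and data
$Z=(z_1,\dots,z_n)$, we consider two versions of this goal:
\begin{align}
&\text{make }\|\nabla\hf(x)\|\text{ small, where }
  \hf(x):=\frac1n\sum_{i=1}^n f(x,z_i); \tag{ERM}\label{eq:erm}\\
&\text{make }\|\nabla F_P(x)\|\text{ small, where }
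  F_P(x):=\E_{z\sim P}f(x,z)\text{ and }Z\sim P^n. \tag{SO}\label{eq:so}
\end{align}
We require \emph{differential privacy} (DP)~\cite{dmns}, and normalize the
Lipschitz constant, the smoothness and the initial gap to $1$.

For convex losses, the optimal rate for~\ref{eq:erm} is
$\tilde\Theta(\sqrt d/\eps n)$~\cite{arora}. For nonconvex losses, variance
reduction achieves
\begin{equation}\label{eq:upper}
\E\|\nabla\hf(\A(Z))\|\le\tilde O\Big(\big(\sqrt d/\eps n\big)^{2/3}\Big)
\end{equation}
\cite{arora,tran}. If a known set of constant diameter contains a near-minimizer,
a warm start gives $\tilde O(d^{2/3}/\eps n)$, which is better when
$d<\eps n$~\cite{luw}. In high dimension, \eqref{eq:upper} is still the benchmark
for recent work~\cite{xu1,xu2}.

The strongest published lower bound that we know of is the convex one, which
amounts to one private mean estimation. Arora et al.~\cite{arora} argue informally
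that methods which privatize each gradient query cannot beat~\eqref{eq:upper}.
Such an argument cannot settle the minimax rate, because only the final output has
to be private. Moreover, the convex rate is attainable for some nonconvex classes,
including quasar-convex losses~\cite{luw}. This leaves the following question.

\begin{center}\fbox{\parbox{0.7\linewidth}{
\textbf{Question 1.} Can a DP algorithm with unlimited computation solve
nonconvex~\ref{eq:erm} at the convex rate $\tilde O(\sqrt d/\eps n)$, in particular
when the dimension is large compared with the sample size?}}\end{center}

\paragraph{Contribution 1.} The answer is no. Section~\ref{sec:main} shows that
every $(\eps,\delta)$-DP algorithm with $\eps\le1$ and $\delta\le n^{-2}$ has, on
some data set,
\begin{equation}\label{eq:lower}
\E\|\nabla\hf(\A(Z))\|\ge
\tilde\Omega\left(\Big(\frac{\sqrt d}{\eps n}\Big)^{6/7}\wedge
\frac{d^{3/5}}{\eps n}\right),
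\end{equation}
provided that $d$ and $\eps n/\sqrt d$ exceed an absolute constant. The first term
is the smaller one when $d\ge(\eps n)^{5/6}$. In terms of sample size, gradient
norm $\alpha$ in dimension $d\ge\alpha^{-5/3}$ requires
$\tilde\Omega(\sqrt d/(\eps\alpha^{7/6}))$ records, whereas convex losses need
$\tilde O(\sqrt d/(\eps\alpha))$.

\paragraph{Stochastic and bilevel problems.} Lowy and Liu~\cite{ll} showed that
convex bilevel ERM can be solved privately at the single-level rates. They asked
for the optimal rates of nonconvex bilevel ERM and SO, and pointed out that the
single-level case was itself unresolved.

\begin{center}\fbox{\parbox{0.7\linewidth}{
\textbf{Question 2.} Does nonconvexity also raise the cost of privacy
in~\ref{eq:so} and in bilevel optimization?}}\end{center}

\paragraph{Contribution 2.} It does. Our proof gives~\eqref{eq:lower}
for~\ref{eq:so} as well. The bilevel bounds then follow at once, even with a
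one-dimensional lower level (Section~\ref{sec:bilevel}).

\subsection{Technical overview}
Interactive fingerprinting codes~\cite{hu,su} show that the cost of privacy grows
with the number of adaptive queries. One could try to build a loss whose stationary
points record the answers to $T$ queries. But a point has only $d$ coordinates, so
each query would get $d/T$ of them, and the resulting bound would again be
$\sqrt d/\eps n$. We need each query to use the whole space and to leave behind a
short summary that is much more revealing per coordinate.

\paragraph{Techniques for the privacy lower bound:}
Fix a gain $k$. Each record holds a copy of a vector $\theta\in\R^r$ of norm about
$1$, corrupted by noise of order $k$. It also holds an encoding of that copy in
$\R^D$, where $D=k^6r$. The encodings have mean $\psi=b+U\theta/k$, for a secret
mask $b$ and a secret random matrix $U$. Let $v$ approximate $\psi$ to constant
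accuracy. If the error $v-\psi$ is unrelated to $U$, then decoding removes almost
all of it: $kU^\top v\approx\theta$. Each record carries a very noisy copy of $U$,
which is just accurate enough to do this decoding. Thus two queries of constant
accuracy recover $\theta$, although a direct query would need accuracy $1/k$.

An algorithm can spoil the decoding by aligning its error with $U$. We prove that
such a $v$ cannot be output privately. Hence each round yields either a long vector
that already violates privacy, or a short and accurate estimate of $\theta$. After
$T=k^6$ rounds, the short estimates fill $D$ coordinates and together violate
privacy. Both claims are proved by fingerprinting~\cite{buv}, in the form based on
Stein's identity known as the score attack~\cite{cwz} (see also~\cite{ph,lt}).

\paragraph{Techniques for constructing the loss:}
One coordinate acts as a clock that steps through the rounds, in the spirit of
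chain constructions~\cite{cdhs} and of embeddings of search problems into smooth
functions~\cite{fghs,hz}. Our opponent sees the whole loss and can jump to any
state, so we must exclude every unintended stationary point, including saddles.
We make the loss periodic in the clock, so that there is no last state to jump to
(periodicity is also used in~\cite{hz}). Decoding is too sensitive to $v$ to appear
directly in a $1$-smooth loss. We therefore copy $v$ into random Fourier
features~\cite{rr} and apply the dimension-free Whitney extension
theorem~\cite{wells,alm}. Finally, the tests of all $T$ stored estimates must add up
to a function with small Lipschitz constant. For this, each stored estimate is
dilated by the square root of its age, a schedule borrowed from Bourgain's
embedding of trees~\cite{bourgain}.

\section{Preliminaries}
\paragraph{Notation and assumptions.}
We use $\|\cdot\|$ for the Euclidean and operator norms, $\BB^j$ for the closed unit
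ball of $\R^j$, and $\Pi v=v/\max\{1,\|v\|\}$ for the projection onto it. Let
$a\wedge b=\min\{a,b\}$ and $[T]=\{1,\dots,T\}$. A function is $\beta$-smooth if its
gradient is $\beta$-Lipschitz. Put
\[
\|W\|_{C^1}=\sup|W|+\sup\|\nabla W\|,\qquad
\|W\|_{C^{1,1}}=\|W\|_{C^1}+\Lip(\nabla W).
\]
The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ suppress logarithms.

\begin{assumption}\label{ass}
For every $z\in\ZZ$, the function $f(\cdot,z)$ is $1$-Lipschitz and $1$-smooth on
$\R^d$.
\end{assumption}

A data set $Z$ is \emph{admissible} if $\hf(0)-\inf\hf\le1$. A distribution $P$ is
admissible if $F_P(0)-\inf F_P\le1$.

Throughout, $\eta>0$ is a sufficiently small absolute constant and $\sigma=\eta^2$.
The letters $C,c$ denote positive absolute constants that do not depend on $\eta$,
while $C_\eta$ may depend on $\eta$. The construction has two integer parameters:
$k$, which is sufficiently large in terms of $\eta$, and $r\ge k^4$. We set
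\[
T=k^6,\qquad D=Tr.
\]

\paragraph{Differential privacy.}
\begin{definition}[\cite{dmns}]
An algorithm $\A$ is $(\eps,\delta)$-DP if
$\Pr(\A(Z)\in S)\le e^\eps\Pr(\A(Z')\in S)+\delta$ for every event $S$ and all data
sets $Z,Z'$ related by replacing one record.
\end{definition}
We assume $0<\eps\le1$. Appendix~\ref{app:prelim} states the external results that
we use.

\section{Private nonconvex optimization}\label{sec:main}
The following theorem is the precise form of~\eqref{eq:lower}.

\begin{theorem}[Gradient norm lower bounds]\label{thm:main}
There are absolute constants $c_0,\kappa_0>0$ with the following property. Suppose
that $\delta\le n^{-2}$ and
\[
\kappa:=\Big(\frac{\eps n}{\sqrt d}\Big)^{1/7}\wedge d^{1/10}\ge\kappa_0,
\qquad\text{and let}\qquad
\alpha:=\frac{c_0\,\kappa}{\log^3\kappa}\cdot\frac{\sqrt d}{\eps n}.
\]
Then there are a finite set $\ZZ$ and a loss $f$ satisfying Assumption~\ref{ass}
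such that, for every $(\eps,\delta)$-DP algorithm $\A:\ZZ^n\to\R^d$:
\begin{enumerate}
\item there is an admissible $Z$ with
$\Pr(\|\nabla\hf(\A(Z))\|>\alpha)\ge9/10$;
\item there is an admissible $P$ with
$\Pr_{Z\sim P^n}(\|\nabla F_P(\A(Z))\|>\alpha)\ge9/10$.
\end{enumerate}
\end{theorem}

The loss is fixed before the algorithm, which may know it completely. We first
define a search problem that no private algorithm can solve. We then build a loss
whose approximate stationary points all solve it.

\subsection{A search problem that cannot be solved privately}\label{sec:search}
\paragraph{Records.} A record is a list $z=(p_t,K_t,w_t)_{t\in[T]}$ with
\[
p_t\in\R^D,\ \|p_t\|\le1;\qquad
K_t\in\R^{r\times D},\ \|K_t\|\le k^3;\qquad
w_t\in\R^r,\ \|w_t\|\le k.
\]
Each entry is restricted to a fixed finite $\sigma$-net of its ball. Let $\ZZ_0$ be
the resulting finite set of records. With $\phi(u)=\min\{1,\max\{0,2u\}\}$, a record
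defines a \emph{decoder} and a \emph{test} for round $t$:
\[
q_t(v;z)=\Pi(K_tv),\qquad \varphi_t(a;z)=\phi(\ip a{w_t}).
\]

\begin{definition}[The search problem]\label{def:search}
Let $\nu$ be a distribution on $\ZZ_0$. A triple
$(t,v,a)\in[T]\times\BB^D\times\BB^r$ is \emph{regular} if there are $p^*\in\BB^D$
and $q^*\in\BB^r$ such that
\begin{itemize}
\item[(R1)] $\E_{z\sim\nu}\big[\|p_t-p^*\|+\|q_t(v;z)-q^*\|\big]\le\eta$, and
\item[(R2)] if $\|v-p^*\|\le0.1$ and $\|a-q^*\|\le0.1$, then
$\E_{z\sim\nu}\varphi_t(a;z)\ge1-\eta$.
\end{itemize}
A list $(a_1,\dots,a_T)\in(\BB^r)^T$ is \emph{accepted} if
$\frac1T\sum_j\E_{z\sim\nu}\varphi_j(a_j;z)\ge0.9$. A \emph{candidate} consists of
one triple and one list. It \emph{solves $\nu$} if the triple is not regular or the
list is accepted.
\end{definition}

At a regular triple the records agree on both queries, and accurate answers to the
two queries pass the test. A solution thus exhibits either a round in which this
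mechanism breaks, or estimates that pass the test in most rounds.

\paragraph{The hard distribution.} Independently for each $t$, draw
$\theta_t\sim\cN(0,I_r/r)$, $b_t\sim\cN(0,I_D/D)$, and $U_t\in\R^{D\times r}$ with
i.i.d.\ $\cN(0,1/D)$ entries. Let $\Theta$ denote all these secrets, and put
$\psi_t=b_t+U_t\theta_t/k$. A \emph{raw sample} uses fresh independent variables
$g_t,\xi_t,N_t$, distributed like $\theta_t,b_t,U_t$ respectively. It consists of
\begin{equation}\label{eq:raw}
\tilde\theta_t=\theta_t+\sigma k g_t,\qquad
\tilde\psi_t=b_t+U_t\tilde\theta_t/k+\sigma\xi_t,\qquad
\tilde U_t=U_t+\sigma k^2N_t\qquad(t\in[T]).
\end{equation}
We obtain $(p_t,K_t,w_t)$ from $(\tilde\psi_t,k\tilde U_t^\top,\tilde\theta_t)$ by
scaling each entry into its ball, if it lies outside, and rounding to the net. Let
$P_\Theta$ be the law of this record given $\Theta$.

\begin{proposition}[Hardness of the search problem]\label{prop:hard}
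Let $m\ge1$ satisfy $m\eps\le2\sigma^2k\sqrt D$ and $m\sqrt\delta\le1/T$. Draw
$\Theta$, and then $m$ independent records from $P_\Theta$. Let $\nu$ be either
their empirical distribution or $P_\Theta$. Any $(\eps,\delta)$-DP algorithm run on
these records solves $\nu$ with probability at most $1/20$.
\end{proposition}

The proof is in Appendix~\ref{app:hard}. A candidate has only $O(D)$ coordinates,
yet it requires order $k$ times more records than a $D$-dimensional mean.

\subsection{Realizing the search problem as a smooth loss}\label{sec:smooth}

\begin{proposition}[Smooth realization]\label{prop:smooth}
There are $\Lambda=C_\eta\log k\ge1$, a dimension $d'\le\Lambda D$, and functions
$\Gq:\R^{d'}\to\R$ and $\Gp:\R^{d'}\times\ZZ_0\to\R$ with the following properties.
Write $G_\nu=\Gq+\E_{z\sim\nu}\Gp(\cdot\,;z)$.
\begin{enumerate}
\item Each $\Gp(\cdot\,;z)$ is $\Lambda$-Lipschitz and $\Lambda$-smooth. The
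function $\Gq$ is $\Lambda T$-Lipschitz and $\Lambda T$-smooth. For every $\nu$,
$G_\nu(0)-\inf G_\nu\le\Lambda T$.
\item There is a measurable map from $\R^{d'}$ to candidates, not depending on
$\nu$, such that for every $\nu$, each $x$ with
$\|\nabla G_\nu(x)\|\le\eta^6/\sqrt{\log T}$ is mapped to a solution of $\nu$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:smooth}. All $T$ rounds share one workspace, and
the gradient of a single record's loss is only logarithmic in $T$.

\subsection{Combining the two steps}\label{sec:combine}
Take $D\approx d$. Use $m\approx k\sqrt d/\eps$ records from $P_\Theta$, and let the
other $n-m$ records supply $\Gq$. Up to logarithms, the empirical loss is
$(m/n)G_\nu$, and no private algorithm reaches gradient norm much below $m/n$. The
loss is properly normalized if $m/n\lesssim1/T$, that is, if
$k^7\lesssim\eps n/\sqrt d$. The condition $r\ge k^4$ requires $k^{10}\lesssim d$.
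These are the two terms in $\kappa$. Appendix~\ref{app:main} gives the details.

\begin{remark}[The remaining gap]\label{rem:gap}
For $d\ge(\eps n)^{5/6}$, the minimax rate for~\ref{eq:erm} lies between
$(\sqrt d/\eps n)^{6/7}$ and $(\sqrt d/\eps n)^{2/3}$, up to logarithms. We do not
show that either exponent is optimal. In this regime the logarithmic loss in
Theorem~\ref{thm:main} depends only on $\eps n/\sqrt d$, so the bound persists as
$d\to\infty$ with that ratio fixed.
\end{remark}

\section{Private nonconvex bilevel optimization}\label{sec:bilevel}
In bilevel ERM~\cite{kornowski,ll}, the objective is
$\widehat\Phi_Z(x)=\frac1n\sum_if(x,y_Z^*(x),z_i)$, where $x\in\R^{d_x}$ and
$y_Z^*(x)$ minimizes a strongly convex function $\frac1n\sum_ig(x,\cdot,z_i)$ on
$\R^{d_y}$. Bilevel SO replaces both averages by expectations.

\begin{corollary}
Both parts of Theorem~\ref{thm:main} hold for bilevel objectives, with $d=d_x$ and
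any $d_y\ge1$. The lower level is $1$-strongly convex, and every Lipschitz and
smoothness parameter in~\cite[Assumptions 2.1 and 2.2]{ll} is at most $1$.
\end{corollary}
\begin{proof}
Take $g(x,y,z)=\|y\|^2/2$, and let the upper-level loss be the loss of
Theorem~\ref{thm:main}, with no dependence on $y$.
\end{proof}

Consequently, the $d_y$-independent rate $\tilde O((\sqrt{d_x}/\eps n)^{1/2})$
of~\cite{ll} cannot be improved to any exponent above $6/7$.

\section{Conclusion and discussion}
Nonconvexity raises the cost of privacy by a polynomial factor, for all algorithms
and in arbitrarily high dimension. Three questions remain. (1) What is the
\emph{optimal exponent} in $[2/3,6/7]$? Our construction spends $k^6$ rounds to gain
a factor $k$, and matching~\eqref{eq:upper} by this route would require $k^2$
rounds. (2) Is there a separation when a near-minimizer lies in a \emph{known set of
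constant diameter}, as in~\cite{luw}? (3) Does a separation hold for \emph{natural
model classes}, such as shallow neural networks?

\newpage
\appendix
\section*{Appendix}

\section{More preliminaries}\label{app:prelim}
We use two standard Gaussian estimates~\cite{vershynin}. If $g\sim\cN(0,I_j/j)$,
then $\Pr(|\|g\|-1|>u)\le2e^{-cju^2}$. A $j\times l$ matrix with i.i.d.\ standard
normal entries has norm at most $\sqrt j+\sqrt l+u$, except with probability
$2e^{-cu^2}$. We also need the following extension theorem, whose constant does not
depend on the dimension.

\begin{theorem}[{\cite{wells}; \cite[Section 1 and Theorem 3.4]{alm}}]
\label{thm:whitney}
Let $X\subseteq\R^j$, $V_0:X\to\R$ and $V_1:X\to\R^j$. Suppose that for all
$x,x'\in X$,
\[
|V_0(x)-V_0(x')-\ip{V_1(x')}{x-x'}|\le B\|x-x'\|^2,\qquad
\|V_1(x)-V_1(x')\|\le B\|x-x'\|.
\]
Then there is a $CB$-smooth function $V:\R^j\to\R$ with $V=V_0$ and $\nabla V=V_1$
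on $X$.
\end{theorem}

\section{Proofs for Section~\ref{sec:search}}\label{app:hard}

\subsection{A fingerprinting lemma for privately chosen linear maps}
The next lemma is a vector-valued form of the score attack~\cite{cwz}. It says that
a private algorithm cannot select a linear map under which a Gaussian secret is
unusually large.

\begin{lemma}\label{lem:fp}
Let $\vartheta\sim\cN(\vartheta_0,\Sigma)$ with $\Sigma\succ0$. Given $\vartheta$,
draw $m$ independent samples of the form $(H,H\vartheta+\zeta)$. Here $\zeta$ is
standard normal, $H$ is a random matrix with $\E\|H\|^2<\infty$, and
$H,\zeta,\vartheta$ are independent. Call $S=H^\top\zeta$ the score of the sample.
Let $\mathcal L$ be a bounded family of linear maps, and let $\lambda>0$. Suppose
that for all $L\in\mathcal L$ and $\|e\|\le1$,
\[
\tr(L\Sigma L^\top)\le\lambda^2,\qquad
\E\ip e{L\Sigma S}^2\le B_1^2,\qquad
\E\sup_{L'\in\mathcal L}\|L'\Sigma S\|^2\le B_2^2.
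\]
If $L\in\mathcal L$ is chosen by an $(\eps,\delta)$-DP algorithm run on the samples,
then
\[
\E\|L(\vartheta-\vartheta_0)\|\le2\lambda+2m\eps B_1+2m\sqrt\delta\,B_2.
\]
\end{lemma}
\begin{proof}
Put $u=L(\vartheta-\vartheta_0)$ and $e=u/\sqrt{\lambda^2+\|u\|^2}$. Then
$\ip eu\ge\|u\|-\lambda$, and the Jacobian $J$ of $u\mapsto e$ satisfies
$0\preceq J\preceq I/\lambda$. Given the samples and $L$, the vector $\vartheta$ is
Gaussian, and the gradient of its log-density is
$-\Sigma^{-1}(\vartheta-\vartheta_0)+\sum_iS_i$. Integrating by parts against the
bounded vector field $\vartheta\mapsto\Sigma L^\top e$ gives
\begin{equation}\label{eq:stein}
\E\ip eu=\E\tr(JL\Sigma L^\top)+\sum_{i=1}^m\E\ip e{L\Sigma S_i}.
\end{equation}
The trace is at most $\lambda$.

Now fix $\vartheta$ and $i$. Then $Y=\ip e{L\Sigma S_i}$ is a function of $L$ and
the $i$th sample. Let $\mathsf P$ be the joint law of this pair. Let $\mathsf Q$ be
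the joint law when $L$ is computed with that sample replaced by an independent
copy. Under $\mathsf Q$ the two are independent, so $\E_{\mathsf Q}Y=0$ and
$\E_{\mathsf Q}|Y|\le B_1$. As measures,
\[
|\mathsf P-\mathsf Q|\le(e^\eps-1)\mathsf Q+(\mathsf P-e^\eps\mathsf Q)_+
+(e^{-\eps}\mathsf Q-\mathsf P)_+ .
\]
By privacy, the last two measures have mass at most $\delta$. They are dominated by
$\mathsf P$ and $\mathsf Q$ respectively, and $Y$ has second moment at most $B_2^2$
under both laws. Cauchy--Schwarz now gives
$\E_{\mathsf P}Y\le2\eps B_1+2\sqrt\delta B_2$. Substitute this
in~\eqref{eq:stein}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}
Let the output be the triple $(t,v,a)$ and the list $(a_1,\dots,a_T)$. It is also DP
as a function of the raw samples. Define
\[
\beta=\frac{\ip{\psi_t}v}{1+\|\theta_t\|^2/k^2},\qquad
X_1=\|kU_t^\top v-\beta\theta_t\|,\qquad
X_2=\Big|\frac1T\sum_j\ip{a_j}{\theta_j}\Big|.
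\]

\paragraph{Step 1: a private vector decodes to a multiple of $\theta_t$.}
Condition on all $\theta_j$ and $\psi_j$, and take $\vartheta=(U_j)_j$. The rows of
these matrices are independent Gaussians. Row $l$ of $U_j$ has mean
$(\psi_j)_l\,\theta_j/\big(k(1+\|\theta_j\|^2/k^2)\big)$ and covariance
$\Gamma_j/D$, where $\Gamma_j=(I+\theta_j\theta_j^\top/k^2)^{-1}\preceq I$. So the
map $L\vartheta=kU_t^\top v$ satisfies $X_1=\|L(\vartheta-\vartheta_0)\|$.

By~\eqref{eq:raw}, $\tilde\psi_j=\psi_j+\sigma(U_jg_j+\xi_j)$. Under the
conditioning, a raw sample is therefore equivalent to
$(g_j,\ U_jg_j+\xi_j,\ U_j+\sigma k^2N_j)_j$. After the noise is normalized, this has
the form required by Lemma~\ref{lem:fp}. Block $j$ of the score is
$D\big(\xi_jg_j^\top+N_j/(\sigma k^2)\big)$, and hence
\[
L\Sigma S=k\,\Gamma_t\Big(\xi_tg_t^\top+\frac{N_t}{\sigma k^2}\Big)^{\!\top}v .
\]
Since $r\ge k^4$, for fixed $t$ and $\|v\|,\|e\|\le1$ we have
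\[
\tr(L\Sigma L^\top)\le\frac{k^2r}D=k^{-4},\qquad
\E\ip e{L\Sigma S}^2\le k^2\Big(\frac1{Dr}+\frac1{D\sigma^2k^4}\Big)
\le\frac2{\sigma^2k^2D}.
\]
Bounding the maximum over $t$ by a sum, we may take $B_2^2=Ck^2T=Ck^8$. The lemma
and the assumptions on $m$ give
\[
\E X_1\le\frac2{k^2}+\frac{Cm\eps}{\sigma k\sqrt D}+Cm\sqrt\delta\,k^4\le C\sigma .
\]

\paragraph{Step 2: a private list is uncorrelated with the secrets.}
Condition instead on all $b_j$ and $U_j$, and take $\vartheta=(\theta_j)_j$.
By~\eqref{eq:raw}, a raw sample can be generated from $(\tilde\theta_j)_j$ without
knowing $\vartheta$. We may thus regard $(\tilde\theta_j)_j$ as the sample. For
$L\vartheta=\frac1T\sum_j\ip{a_j}{\theta_j}$ we get
$L\Sigma S=\frac1{\sigma kT}\sum_j\ip{a_j}{g_j}$. Lemma~\ref{lem:fp} applies with
$\lambda=D^{-1/2}$, $B_1=1/(\sigma k\sqrt D)$ and $B_2=1$. It gives
$\E X_2\le C\sigma$.

\paragraph{Step 3: the records agree at a private output.}
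Let $\mathcal E$ be the event that for all $j$, $\|U_j\|\le3$ and both
$\|\theta_j\|$ and $\|\psi_j\|$ lie in $[1-\sigma,1+\sigma]$. For large $k$,
$\Pr(\mathcal E^c)\le CTe^{-c\sigma^2r}\le\sigma$. Define
\begin{align*}
\err(z)={}&\|p_t-\Pi\psi_t\|+\|q_t(v;z)-\Pi(kU_t^\top v)\|
+|\varphi_t(a;z)-\phi(\ip a{\theta_t})|\\
&+\frac1T\sum_j|\varphi_j(a_j;z)-\phi(\ip{a_j}{\theta_j})|\ \in[0,6],
\end{align*}
and let $X_3=\E_{z\sim\nu}\err(z)$.

First fix secrets in $\mathcal E$ and a candidate, and let $z\sim P_\Theta$ be fresh.
For each $j$, we have $\E\|\tilde U_j\|\le C\sigma k^2$ and
$\E\|\tilde\theta_j\|\le C\sigma k$. By Markov's inequality, $K_j$ or $w_j$ is
rescaled with probability at most $C\sigma$. Rounding contributes at most $C\sigma$
to $\err$. Moreover,
\[
\E\|\tilde\psi_t-\psi_t\|\le4\sigma,\qquad
\E\|k(\tilde U_t-U_t)^\top v\|^2\le\frac{\sigma^2k^6r}D=\sigma^2,\qquad
\E\ip{a'}{\tilde\theta_j-\theta_j}^2\le\frac{\sigma^2k^2}r\le\sigma^2
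\]
for every $a'\in\BB^r$. Therefore $\E\err(z)\le C\sigma$. This proves
$\E X_3\le C\sigma$ when $\nu=P_\Theta$.

For the empirical distribution we use the usual link between privacy and
generalization~\cite{dfhprr}. Replace $z_i$ in the algorithm's input by an
independent copy. This makes $z_i$ fresh, so privacy gives
$\E\err(z_i)\le e^\eps C\sigma+6\delta$. As $\delta\le T^{-2}\le\sigma$, we again
have $\E X_3\le C\sigma$.

\paragraph{Step 4: conclusion.}
Recall that $\sigma=\eta^2$. With probability at least $1-C\eta\ge19/20$, the event
$\mathcal E$ holds and $X_1,X_2,X_3\le\eta$. We show that the output then fails to
solve $\nu$.

Take $p^*=\Pi\psi_t$ and $q^*=\Pi(kU_t^\top v)$. Condition (R1) follows from
$X_3\le\eta$. Suppose that $\|v-p^*\|\le0.1$ and $\|a-q^*\|\le0.1$. Then
$|\beta-1|\le0.1+C\sigma$. Since $X_1\le\eta$, we get
$\|q^*-\theta_t\|\le0.1+C\eta$, and so $\ip a{\theta_t}\ge0.8-C\eta\ge1/2$. Hence
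$\phi(\ip a{\theta_t})=1$, and (R2) follows from $X_3\le\eta$. The triple is
regular.

If the list were accepted, then
$\frac1T\sum_j\phi(\ip{a_j}{\theta_j})\ge0.9-\eta$. Since $u\ge\frac52\phi(u)-2$ for
all $u\ge-2$, this would give $X_2\ge\frac14-\frac52\eta>\eta$. So the list is not
accepted. \qed

\section{Proofs for Section~\ref{sec:smooth}}\label{app:smooth}
We fix three functions.
\begin{itemize}
\item $\chi:\R\to[0,1]$ is $C^\infty$ and nondecreasing, with $\chi=0$ on
$(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Since $\chi\ge0$ and $\chi''$ is bounded,
$\chi'\le C\sqrt\chi$.
\item $\Psi(u)$ is a fixed $C^\infty$ nondecreasing function of $\|u\|$, equal to
$\|u\|^2$ for $\|u\|\le5$ and constant for $\|u\|\ge6$. In every dimension,
$\|\Psi\|_{C^{1,1}}\le C$ and
$\|\Psi(\cdot-u)-\Psi(\cdot-u')\|_{C^1}\le C\|u-u'\|$.
\item $h(u)$ equals $0$ for $u\le0$, $u^2/2$ for $0\le u\le1$, and $u-1/2$ for
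$u\ge1$.
\end{itemize}

\subsection{Building blocks}
The first lemma assigns to each vector an \emph{address}, so that even slightly
different vectors have distant addresses.

\begin{lemma}[Addresses]\label{lem:enc}
For $j\ge1$ and $\rho\ge2$, there are $j'\le Cj\log\rho$ and a $24\rho$-Lipschitz map
$E:\BB^j\to\BB^{j'}$ such that $\|E(u)-E(u')\|\le1$ implies $\|u-u'\|\le1/\rho$.
\end{lemma}
\begin{proof}
Let $N=\lceil Cj\log\rho\rceil$, draw independent
$\omega_1,\dots,\omega_N\sim\cN(0,I_j)$, and set
\[
E(u)=N^{-1/2}\big(\cos(8\rho\ip{\omega_l}u),\ \sin(8\rho\ip{\omega_l}u)\big)_{l\le N}.
\]
With probability at least $0.9$, the matrix with rows $\omega_l$ has norm at most
$3\sqrt N$, and then $E$ is $24\rho$-Lipschitz. If $\|u-u'\|\ge1/(2\rho)$, then
$\|E(u)-E(u')\|^2$ is an average of $N$ independent variables in $[0,4]$ with mean
at least $2-2e^{-8}$. Apply Hoeffding's inequality to all such pairs in a
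$1/(300\rho)$-net of size $(C\rho)^j$. With probability at least $0.9$, all of them
satisfy $\|E(u)-E(u')\|\ge1.2$. Fix an outcome in both events. If
$\|u-u'\|>1/\rho$, passing to the nearest net points gives
$\|E(u)-E(u')\|\ge1.2-0.16>1$.
\end{proof}

The second lemma turns a table of functions, indexed by addresses, into one smooth
function.

\begin{lemma}[Smooth lookup]\label{lem:lookup}
Let $0<\upsilon\le0.1$. Let $(W_\iota)$ be functions on $\R^j$, or numbers if $j=0$,
with addresses $y_\iota\in\R^l$. Suppose that $\|W_\iota\|_{C^{1,1}}\le C$, and that
$\|W_\iota-W_{\iota'}\|_{C^1}\le C\upsilon^2$ whenever
$\|y_\iota-y_{\iota'}\|\le1$. Then there is $W:\R^j\times\R^l\to\R$ with
$\|W\|_{C^{1,1}}\le C\upsilon^{-2}$ such that:
\begin{itemize}
\item[(a)] If $\|y-y_\iota\|\le\upsilon$, then
$\|W(\cdot,y)-W_\iota\|_{C^1}\le C\upsilon$.
\item[(b)] If $\|y-y_\iota\|\le2\upsilon$, then $|W(\cdot,y)|\le|W_\iota|+C\upsilon$.
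If there is no such $\iota$, then $W(\cdot,y)=0$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose a maximal $\upsilon$-separated set of addresses, with one index for each.
Two distinct chosen indices satisfy
$\|W_\iota-W_{\iota'}\|_{C^1}\le C\min\{1,\|y_\iota-y_{\iota'}\|^2\}$. For each
chosen $\iota$ and each $u\in\R^j$, prescribe the value $W_\iota(u)$ and the gradient
$(\nabla W_\iota(u),0)$ at $(u,y_\iota)$. These data satisfy the hypothesis of
Theorem~\ref{thm:whitney} with $B=C$. Let $V$ be a $C$-smooth extension.

Suppose that $\|y-y_\iota\|\le3\upsilon$ for some index $\iota$. There is a chosen
address within $\upsilon$ of $y_\iota$, and hence within $4\upsilon$ of $y$. By
smoothness of $V$,
\[
\|V(\cdot,y)-W_\iota\|_{C^1}\le C\upsilon,\qquad
\sup_u\|\nabla_yV(u,y)\|\le C\upsilon .
\]

Apply Theorem~\ref{thm:whitney} again. Prescribe the value $1$ at distance at most
$\upsilon$ from the set of all addresses, the value $0$ at distance at least
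$2\upsilon$, and zero gradient on both sets. The extension $\zeta$ is
$C\upsilon^{-2}$-smooth. Every point is within $2\upsilon$ of a point with zero
gradient, so $\|\nabla\zeta\|\le C/\upsilon$. The function
$W(u,y)=\chi(\zeta(y))V(u,y)$ has all the stated properties.
\end{proof}

The third lemma shows that a variable with small gradient sits near its target.

\begin{lemma}[Pinning]\label{lem:pin}
Let $\|u^*\|\le1$, $0<\omega\le M$ and $\|W-\Psi(\cdot-u^*)\|_{C^1}\le\upsilon$. If
the gradient of $\omega W+Mh(\|\cdot\|-3)$ at $u$ has norm at most $B$, then
\[
\min\{1,\|u-u^*\|\}\le2(\upsilon+B/\omega).
\]
\end{lemma}
\begin{proof}
Assume $u\ne u^*$, and differentiate in the direction of $u-u^*$, normalized to
unit length. Both $\Psi(\cdot-u^*)$ and $h(\|\cdot\|-3)$ have nonnegative
derivative. If $\|u\|\le4$, the first derivative equals $2\|u-u^*\|$. If $\|u\|>4$,
the second is at least $(\|u\|-1)/(\|u\|+1)\ge3/5$. Hence
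$B\ge\omega\min\{2\|u-u^*\|,3/5\}-\omega\upsilon$.
\end{proof}

\subsection{The construction}
\paragraph{Lookups.} Let $E_0$ and $E_1$ be the maps of Lemma~\ref{lem:enc} for
$(j,\rho)=(D,k^3/\eta^2)$ and $(j,\rho)=(r,k/\eta^2)$. The decoder $q_t(\cdot\,;z)$
is $k^3$-Lipschitz and the test $\varphi_t(\cdot\,;z)$ is $2k$-Lipschitz. For each
$t$ and $z$, Lemma~\ref{lem:lookup} with $\upsilon=\eta$ therefore yields:
\begin{itemize}
\item $Q_t(a,y;z)$, from the functions $a\mapsto\Psi(a-q_t(v;z))$ with addresses
$E_0(v)$, for $v\in\BB^D$;
\item $A_t(y;z)$, from the numbers $\varphi_t(a;z)$ with addresses $E_1(a)$, for
$a\in\BB^r$.
\end{itemize}
Both have $C^{1,1}$ norm at most $C\eta^{-2}$, and $A_t(y;z)=0$ for $\|y\|\ge2$.

Next apply Lemma~\ref{lem:lookup} with $\upsilon=\eta^5$ to the functions
$y\mapsto\Psi(y-E_0(\Pi v))$, for $v\in\R^D$. Use the addresses $\lambda v$, where
$\lambda=24k^3\eta^{-12}$, and set $R_0(y,v)=W(y,\lambda v)$. Define $R_1(y,a)$ from
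$E_1$ in the same way. These two functions do not depend on the data. They have
$C^{1,1}$ norm at most $C_\eta k^6=C_\eta T$, and for all $v$ and $a$,
\begin{equation}\label{eq:R}
\|R_0(\cdot,v)-\Psi(\cdot-E_0(\Pi v))\|_{C^1}\le C\eta^5,\qquad
\|R_1(\cdot,a)-\Psi(\cdot-E_1(\Pi a))\|_{C^1}\le C\eta^5 .
\end{equation}

\paragraph{Variables.} Write $x=(s,v,a,y_0,y_1,\dots,y_T)$. Here $s\in\R$ is the
clock, and $v\in\R^D$ and $a\in\R^r$ hold the answers to the two queries. The block
$y_0$ ranges over the Euclidean space containing the image of $E_0$. The blocks
$y_1,\dots,y_T$, which store the results of the rounds, range over the one
containing the image of $E_1$. Since $Tr=D$, the total dimension is at most
$C_\eta D\log k$.

\paragraph{Schedule.} Let $s\in[0,8T]$. For $t\in[T]$ and $j\in[6]$, \emph{phase
$(t,j)$} is the interval $[6t+j-7,\,6t+j-6]$. During this phase the switch
$\chi_{t,j}(s)=\chi(s-6t-j+7)$ rises from $0$ to $1$. Two slower switches follow,
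$\chi_7(s)=\chi(s/T-6)$ and $\chi_8(s)=\chi(s/T-7)$. The scale of block $y_t$ is
\[
\mu_t(s)=1+(1-\chi_8(s))\,\chi(s-6t)\sqrt{(s-6t)_+}\,.
\]
Thus $\mu_t=1$ for $s\le6t$. With $\ell_t=1+(s-6t)_+$, direct differentiation gives
\begin{equation}\label{eq:mu}
|\mu_t'|\le C\ell_t^{-1/2},\qquad|\mu_t''|\le C\ell_t^{-3/2},\qquad
\mu_t\ge c\,\ell_t^{1/2}\ \text{ if }s\le7T,\qquad
\sum_{t:\,s\ge6t-2}\ell_t^{-1}\le C\log T.
\end{equation}

\paragraph{The losses.} Let $\gamma=10^{-4}$ and $M=\eta^{-4}$. Define
\begin{align*}
\Gp(x;z)=\sum_{t=1}^T\Big[&(\chi_{t,1}-\chi_{t,5})\,\Psi(v-p_t)
 +(\chi_{t,3}-\chi_{t,5})\,Q_t(a,y_0;z)\\
&+\tfrac1{100}\,\chi_{t,5}(1-\chi_7)\big(1-A_t(y_t/\mu_t;z)\big)\Big]
\end{align*}
and
\begin{align*}
\Gq(x)={}&\gamma(8T\chi_7-s)
+M\sum_{t=1}^T\Big[(\chi_{t,2}-\chi_{t,6})R_0(y_0,v)
 +(\chi_{t,4}-\chi_{t,6})R_1(y_t,a)\Big]\\
&+M\Big[h(\|v\|-3)+h(\|a\|-3)+h(\|y_0\|-3)+\sum_{t=1}^Th(\|y_t\|-3\mu_t)\Big].
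\end{align*}
The values and gradients at $s=0$ agree with those at $s=8T$. We extend both
functions to all $s\in\R$ with period $8T$.

The six phases of round $t$ act as follows. Phase 1 pulls $v$ to the first answer,
and phase 2 copies its address into $y_0$. Phase 3 pulls $a$ to the decoded vector,
and phase 4 copies its address into $y_t$. Phase 5 replaces the two query penalties
by the test of $y_t$. Phase 6 frees the workspace.

\subsection{Proof of Proposition~\ref{prop:smooth}}
\paragraph{Part 1: Lipschitz, smoothness and gap bounds.}
Both functions are $C^1$ with locally Lipschitz gradient, so it suffices to bound
their derivatives almost everywhere. At any $s$, only one round contributes terms
with $\Psi$, $Q_t$, $R_0$ or $R_1$. The first and second derivatives of these terms
are at most $C_\eta$ in $\Gp$ and at most $C_\eta T$ in $\Gq$. Each of the $O(T)$
other terms of $\Gq$ has first and second derivatives at most $C_\eta$.

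It remains to treat the tests. Their weights $\omega_t=\chi_{t,5}(1-\chi_7)$ vanish
outside $[6t-2,7T]$ and satisfy $\sum_t(|\omega_t'|+|\omega_t''|)\le C$. Let
$H_t(s,y_t)=A_t(y_t/\mu_t;z)$. Since $A_t$ is supported in a ball of radius $2$,
\eqref{eq:mu} shows that on this interval
\[
|\partial_sH_t|\le C_\eta\ell_t^{-1},\qquad
\|\nabla_{y_t}H_t\|^2\le C_\eta\ell_t^{-1},\qquad
\|\nabla^2H_t\|\le C_\eta\ell_t^{-1}.
\]
Gradients with respect to different $y_t$ are orthogonal. By the last bound
in~\eqref{eq:mu}, the sum of the tests has first and second derivatives at most
$C_\eta\log T$. Finally, $G_\nu(0)=0$ and $G_\nu\ge-C_\eta T$.

\paragraph{Part 2: the map to candidates.}
By periodicity, assume $s\in[0,8T)$. If $s<6T$, let $t=\lfloor s/6\rfloor+1$ be the
current round, and otherwise let $t=1$. The triple is $(t,\Pi v,\Pi a)$. For the
list, let $a_j$ be the lexicographically first minimizer of
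$\|E_1(\cdot)-y_j/\mu_j\|$ over $\BB^r$. This map is measurable.

Suppose that $\|\nabla G_\nu(x)\|\le\eta^6/\sqrt{\log T}$, but the triple is regular
and the list is not accepted. Let $p^*,q^*$ be as in Definition~\ref{def:search}. We
derive a contradiction by exhibiting a descent direction.

\paragraph{The direction.} Let $\tau$ have $s$-component $1$ and $y_j$-component
$\mu_j'\,y_j/\max\{\mu_j,\|y_j\|/3\}$ for $j\in[T]$. Its other components are zero.
By~\eqref{eq:mu}, $\|\tau\|\le C\sqrt{\log T}$.

The functions $A_j(y_j/\mu_j;z)$ and $h(\|y_j\|-3\mu_j)$ have derivative zero along
$\tau$. Indeed, if $\|y_j\|\le3\mu_j$, then $y_j/\mu_j$ has derivative zero and
$h'=0$. If $\|y_j\|>3\mu_j$, then $A_j$ vanishes nearby and $\|y_j\|-3\mu_j$ has
derivative zero. Also, $R_1(y_j,a)$ has weight zero whenever $\mu_j'\ne0$. Hence
only the term $-\gamma s$ and the currently moving switch contribute. We obtain
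$\ip{\nabla G_\nu(x)}\tau=-\gamma+\Delta$, with $\Delta$ as in the table.
Expectations are over $z\sim\nu$.

\begin{center}
\begin{tabular}{ll}
\toprule
Clock & $\Delta$\\
\midrule
phase $(t,1)$ & $\chi_{t,1}'\,\E\Psi(v-p_t)$\\[2pt]
phase $(t,2)$ & $M\chi_{t,2}'\,R_0(y_0,v)$\\[2pt]
phase $(t,3)$ & $\chi_{t,3}'\,\E Q_t(a,y_0;z)$\\[2pt]
phase $(t,4)$ & $M\chi_{t,4}'\,R_1(y_t,a)$\\[2pt]
phase $(t,5)$ & $\chi_{t,5}'\,
  \E\big[\frac1{100}(1-A_t(y_t;z))-\Psi(v-p_t)-Q_t(a,y_0;z)\big]$\\[2pt]
phase $(t,6)$ & $-M\chi_{t,6}'\,\big(R_0(y_0,v)+R_1(y_t,a)\big)$\\[2pt]
$[6T,7T]$ & $T\chi_7'\,\big[8\gamma-\frac1{100}
  \big(1-\frac1T\sum_j\E A_j(y_j/\mu_j;z)\big)\big]$\\[2pt]
$[7T,8T]$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
We show that $\Delta\le C\eta$ in every row.

\paragraph{The addresses are correct when they are used.}
In phases $(t,3)$ and $(t,5)$, the term $R_0(y_0,v)$ has weight $M$. Apart from its
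$h$ term, the only other term involving $y_0$ is $Q_t$, whose gradient is at most
$C\eta^{-2}$. Lemma~\ref{lem:pin} and~\eqref{eq:R} give
\[
\|y_0-E_0(\Pi v)\|\le C\eta^5+C\eta^{-2}/M\le\eta .
\]
In phase $(t,5)$ we have $\mu_t=1$, and the same argument gives
$\|y_t-E_1(\Pi a)\|\le\eta$. By (R1) and Lemma~\ref{lem:lookup}(a),
\begin{align}
\|\E\Psi(\cdot-p_t)-\Psi(\cdot-p^*)\|_{C^1}&\le C\eta
  &&\text{in every phase,}\label{eq:P}\\
\|\E Q_t(\cdot,y_0;z)-\Psi(\cdot-q^*)\|_{C^1}&\le C\eta
  &&\text{in phases $(t,3)$ and $(t,5)$,}\label{eq:Q}\\
|\E A_t(y_t;z)-\E\varphi_t(\Pi a;z)|&\le C\eta
  &&\text{in phase $(t,5)$.}\label{eq:A}
\end{align}

\paragraph{Phases 1 to 4.} In phase $(t,j)$ with $j=1,2,3,4$, let $u$ be
$v,y_0,a,y_t$ respectively. With the other variables fixed, $G_\nu$ depends on $u$
only through $\omega W(u)+Mh(\|u\|-3)$, where $\omega=M_0\chi_{t,j}$ and
$\Delta=\omega'W(u)$. By~\eqref{eq:R}, \eqref{eq:P} and~\eqref{eq:Q}, $W$ is within
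$\upsilon$ in $C^1$ norm of some $\Psi(\cdot-u^*)$ with $\|u^*\|\le1$. Here
\[
(M_0,\upsilon)=(1,C\eta)\ \text{ for }j=1,3,\qquad
(M_0,\upsilon)=(\eta^{-4},C\eta^5)\ \text{ for }j=2,4 .
\]
If $\omega=0$, then $\omega'=0$. Otherwise, Lemma~\ref{lem:pin} with $B=\eta^6$
gives
\[
W(u)\le\upsilon+C\min\{1,\|u-u^*\|\}\le C\upsilon+C\min\{1,\eta^6/\omega\}
\le C\upsilon+C\eta^3/\sqrt\omega .
\]
Since $0\le\omega'\le C\sqrt{M_0\omega}\le CM_0$, we get
$\Delta\le CM_0\upsilon+C\sqrt{M_0}\,\eta^3\le C\eta$.

\paragraph{Phase 5.} Projection does not increase distances, and $\Psi$ is radially
nondecreasing. By~\eqref{eq:P}--\eqref{eq:A}, the expectation in the table is
therefore at most
\[
\tfrac1{100}\big(1-\E\varphi_t(\Pi a;z)\big)-\|\Pi v-p^*\|^2-\|\Pi a-q^*\|^2+C\eta .
\]
If either distance exceeds $0.1$, this is at most $C\eta$ because $\varphi_t\ge0$.
Otherwise it is at most $C\eta$ by (R2).

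\paragraph{Phase 6.} By~\eqref{eq:R}, both $R_0$ and $R_1$ are at least $-C\eta^5$.
So $\Delta\le CM\eta^5=C\eta$.

\paragraph{The interval $[6T,7T]$.} By Lemma~\ref{lem:lookup}(b) and the choice of
$a_j$, we have $A_j(y_j/\mu_j;z)\le\varphi_j(a_j;z)+C\eta$. The list is not
accepted, so $\frac1T\sum_j\E A_j(y_j/\mu_j;z)\le0.9+C\eta\le0.92$. As
$8\gamma=0.08/100$, we get $\Delta\le0$.

\paragraph{Conclusion.} In all cases,
$\ip{\nabla G_\nu(x)}\tau\le-\gamma+C\eta\le-\gamma/2$. Hence
$\|\nabla G_\nu(x)\|\ge c/\sqrt{\log T}$, with $c$ independent of $\eta$. For small
$\eta$, this contradicts the assumption on $x$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix $\eta$ so that both propositions hold. From here on, constants may depend on
this choice.

\paragraph{Parameters.} Let $k=\lfloor\kappa/\log\kappa\rfloor$, let $\Lambda$ be as
in Proposition~\ref{prop:smooth}, and set
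\[
r=\Big\lfloor\frac d{\Lambda T}\Big\rfloor,\qquad
m=\Big\lfloor\frac{\sigma^2k\sqrt D}\eps\Big\rfloor .
\]
If $\kappa_0$ is large, then $k$ is large and $\Lambda k^{10}\le\kappa^{10}\le d$.
So $r\ge k^4$, $d/(2\Lambda)\le D\le d/\Lambda$, and $m\ge20$. Also
\begin{equation}\label{eq:mn}
\frac{mT}n\le\frac{k^7\sqrt d}{\eps n}\le\frac{k^7}{\kappa^7}\le\frac12 .
\end{equation}
Since $\delta\le n^{-2}$, Proposition~\ref{prop:hard} applies to any number of
records between $1$ and $2m$.

\paragraph{The loss.} As $d'\le d$, we regard $\Gp$ and $\Gq$ as functions on $\R^d$
that ignore the extra coordinates. Let $\ZZ=\ZZ_0\cup\{\perp\}$, and define
\[
f(x,z)=\frac{\Gp(x;z)}\Lambda\quad(z\in\ZZ_0),\qquad
f(x,\perp)=\frac m{n-m}\cdot\frac{\Gq(x)}\Lambda .
\]
By~\eqref{eq:mn}, $m/(n-m)\le1/T$, so Assumption~\ref{ass} holds. For every $\nu$,
the function $\frac m{n\Lambda}G_\nu$ has initial gap at most $mT/n\le1$. For small
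$c_0$,
\[
\frac m{n\Lambda}\cdot\frac{\eta^6}{\sqrt{\log T}}
\ge\frac{c\,k}{\log^2k}\cdot\frac{\sqrt d}{\eps n}\ge\alpha .
\]
By Proposition~\ref{prop:smooth}, any point where $\frac m{n\Lambda}G_\nu$ has
gradient norm at most $\alpha$ is mapped to a solution of $\nu$. This map does not
use the data, so it preserves privacy.

\paragraph{Empirical loss.} Draw $\Theta$. Let $Z$ consist of $m$ independent records
from $P_\Theta$ and $n-m$ copies of $\perp$. Then $\hf=\frac m{n\Lambda}G_\nu$, where
$\nu$ is the empirical distribution of the $m$ records. In particular, $Z$ is always
admissible. Proposition~\ref{prop:hard} gives
$\Pr(\|\nabla\hf(\A(Z))\|\le\alpha)\le1/20$. By averaging, the same bound holds for
some fixed $Z$.

\paragraph{Population loss.} Draw $\Theta$. Let $P$ give a record from $P_\Theta$
with probability $m/n$, and $\perp$ otherwise. Then
$F_P=\frac m{n\Lambda}G_{P_\Theta}$, so $P$ is admissible. The positions of $\perp$
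in $Z\sim P^n$ are independent of $\Theta$. By Chebyshev's inequality, the number of
other records lies in $[1,2m]$ except with probability $1/m\le1/20$. Condition on the
positions and apply Proposition~\ref{prop:hard} with $\nu=P_\Theta$. This gives
$\Pr(\|\nabla F_P(\A(Z))\|\le\alpha)\le1/10$. By averaging, the same bound holds for
some fixed $\Theta$. \qed

\section{Limitations}
\paragraph{Tightness.} The lower bound does not match the known upper bounds
(Remark~\ref{rem:gap}). It requires $\delta\le n^{-2}$ and does not improve as
$\delta$ decreases.

\paragraph{The hard instance.} The loss is a worst-case construction obtained from an
extension theorem. We do not claim that it can be evaluated efficiently, or that its
Hessian is Lipschitz. It uses distances of order $T$, so the theorem does not cover
domains of constant diameter.

\end{document}
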